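\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cr}{C_{\mathrm r}}
\newcommand{\hb}{\bar h}

\begin{document}

\title{Rateless Non-Coherent Device Identification:\\ The Exact Price of Not Knowing the Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In massive machine-type communications, a base station can identify $k$ active devices out of $\ell$ without channel estimates by thresholding the received energy of their On-Off Keying (OOK) preambles. The known minimum cost of doing so is attained by preambles tuned to $k$, a number that the devices do not know. This paper asks what is lost if every device stores one preamble for all loads and the base station listens for as long as the actual load requires. We determine this loss exactly for $1\ll k\ll\ell$, at every signal-to-noise ratio $\rho$ and for every set of permitted power levels. Optimal preambles thin out roughly as the reciprocal of time, and the converse holds for arbitrary preambles, even on average over the load. The scheme misidentifies a vanishing fraction of the active devices, and none if $k$ is at most a small power of $\ell$. For OOK, the cost grows by a factor that tends to $1.156\ldots$ as $\rho\to0$ and to about $1.24$ as $\rho\to\infty$. Additional power levels give no first-order gain at either extreme when $k$ is known, yet they remove the high-SNR penalty when it is not. With the same one-bit detector, the optimal factor is then $1+(\frac{9\ln 2}{8}+o(1))(\ln\ln\rho/\ln\rho)^2$.
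\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{assive} machine-type networks contain very many simple devices, few of which have anything to report at a given moment. The first task of the base station (BS) is to find out which ones do. Under fast fading or fast frequency hopping, it must do this without channel estimates. Robin and Erkip \cite{RE,RE2} proposed that the active devices send On-Off Keying (OOK) preambles simultaneously and that the BS compare each received energy with a threshold. They characterized the minimum user identification cost \cite{CCG} of this system, for a fixed number $k$ of active devices among $\ell\to\infty$, as $k\ln\ell/C_k$. Here $C_k$ is a mutual information maximized over the threshold and the probability of an `On' symbol. A multi-stage version with feedback appears in \cite{RE3}.

These two parameters are set in different places. The threshold belongs to the BS, which can estimate the load $k$ and adjust to it. The `On' probability is built into the preambles, and it has to be of order $1/k$. Decoders that do not know $k$ are studied in \cite[Sec.~IV-C]{RE}, but the cost of preambles that do not depend on $k$ is not. If the BS can broadcast a load estimate, the issue disappears. If the devices only transmit, or can hear only a signal that ends their transmission, one set of preambles has to serve every load. The best one can then hope for is \emph{rateless} operation, in which the BS finishes early when few devices are active and late when many are. \emph{How much longer does identification take in this case?}

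Yavas, Kostina and Effros \cite{YKE} constructed rateless random access codes with one time-invariant input distribution. These lose nothing when that distribution is optimal for every number of users. On the present channel, the rate of any fixed distribution tends to zero with the load. Langberg and Sabag \cite{LS} showed that competitive rateless coding over a finite family of point-to-point channels calls for time-varying input distributions. They expressed the best ratio as an optimization over one distribution per channel. Our family of channels is unbounded and multi-user, and we use its scaling structure to solve the scheduling problem explicitly.

In Group Testing (GT), a few adaptive stages attain the counting bound without knowledge of the number of defectives \cite{DS}, but they redesign the pools between stages. Without redesign, concatenating designs for loads $1,2,4,\ldots$ guarantees a loss of at most a factor of four. Bshouty \cite{Bsh} recently obtained an order-optimal lower bound for finding a prescribed number of defectives by summing the information in a test over all scales of the unknown load. Our converse also sums over scales, with weights that give the exact constant. Inclusion probabilities decaying like $1/t$ are used for rateless set reconciliation in \cite{YGA}. We know of no earlier determination of the optimal rateless overhead, for this channel or for noiseless GT.

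The contributions are the following.
\begin{itemize}
\item We show that the minimum rateless identification cost is $k\ln(\ell/k)/\Cr$, where
\[
\Cr=\sup_\nu\int_1^\infty I(s\nu)\,\frac{ds}{s^2}
\]
and $I(\nu)$ is the rate of the energy detector when the received powers form a Poisson process of intensity $\nu$. Preambles tuned to $k$ have $C=\sup_\nu I(\nu)$ in place of $\Cr$. The converse allows the BS to know $k$, and the achievability scheme does not need it to (Theorem~\ref{thm:main}).
\item We evaluate the price $C/\Cr$ for OOK at low and high signal-to-noise ratio (SNR). It stays bounded away from one at both ends, and at low SNR no other peak-limited signaling does better (Theorem~\ref{thm:ook}).
\item We show that multi-level preambles drive the price to one at high SNR, and we find the exact speed, including its constant (Theorem~\ref{thm:multi}). The threshold then selects how many devices take part in a slot, which replaces a load broadcast.
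\end{itemize}

Section II sets up the model. Section III derives the minimum rateless cost. Section IV evaluates it for OOK and for multi-level preambles, and Section V concludes.

\section{System model}

\subsection{Network model}

The devices form the set $\mathcal D=\{1,\ldots,\ell\}$. At load $k$, the active set $\A$ is uniform among the $k$-subsets of $\mathcal D$. As in \cite{RE}, the BS receives $\sum_{i\in\A}h_t^iX_t^i+W_t$ in slot $t$. All gains $h_t^i\sim\mathcal{CN}(0,\sigma^2)$ and noise samples $W_t\sim\mathcal{CN}(0,\sigma_w^2)$ are independent and unknown. The peak power is $P$, and the SNR is $\rho=P\sigma^2/\sigma_w^2$.

A symbol matters only through its normalized power $x_t^i=|X_t^i|^2\sigma^2/\sigma_w^2$. We require $x_t^i\in\{0\}\cup\X$ for a given nonempty Borel set $\X\subseteq(0,\rho]$. OOK corresponds to $\X=\{\rho\}$, and a peak constraint alone corresponds to $\X=(0,\rho]$. The detector outputs $Z_t=1$ if the received energy exceeds $\gamma_t\sigma_w^2$, and $Z_t=0$ otherwise. Given $\A$, the outputs are independent, with
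\begin{equation}
\Pb(Z_t=1\mid\A)=f_{\gamma_t}(Q_t),\qquad f_\gamma(q)=e^{-\gamma/q},\qquad Q_t=1+\sum_{i\in\A}x_t^i .
\end{equation}

Information is measured in nats. We write $h$ for the binary entropy, $\hb(x)=h(\min\{x,1/2\})$, and $L_k=\ln(\ell/k)$.

\subsection{Problem formulation}

\begin{definition}
\textbf{Rateless scheme}: A rateless scheme gives each device $i$ one preamble $(x_t^i)_{t\ge1}$, which does not depend on $k$. For each load $k$ it specifies thresholds $(\gamma_{k,t})_{t\geq1}$, a time $n_k$, and an estimate $\hat\A$ computed from $Z_1,\ldots,Z_{n_k}$.
\end{definition}

Thus, as in \cite{RE}, the BS may know $k$, and its thresholds are predetermined once $k$ is given.

\begin{definition}
\textbf{Reliability}: Let $d(\A,\hat\A)=\max\{|\A\setminus\hat\A|,|\hat\A\setminus\A|\}$. A scheme is $\delta$-reliable at load $k$ if $\Pb(d(\A,\hat\A)>\delta k)\le\delta$.
\end{definition}

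\begin{definition}
\textbf{Minimum rateless identification cost}: A number $c$ is achievable if for every $\delta>0$ there is a $K$ such that, for all large $\ell$, some rateless scheme is $\delta$-reliable with $n_k\le ckL_k$ at every load $K\le k\le\ell/K$. The minimum rateless identification cost is $c_{\mathrm r}kL_k$, where $c_{\mathrm r}$ is the infimum of the achievable $c$. Define $c_{\mathrm{tuned}}$ in the same way, with preambles that may depend on $k$. The \emph{price of not knowing the load} is $\kappa=c_{\mathrm r}/c_{\mathrm{tuned}}$.
\end{definition}

\subsection{GT model for rateless identification}

With OOK, slot $t$ is a noisy group test on the pool $\{i:x_t^i>0\}$. A rateless scheme is then a single non-adaptive test matrix whose first $n_k$ tests must work for $k$ defectives, for all $k$ at once. The difficulty is that early pools must be large enough for small loads, which makes them too large for big loads.

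\section{Minimum rateless identification cost}

We first replace each slot by a Poisson channel, uniformly over all preambles. We then define its tuned and rateless rates and show that they determine the two costs.

\subsection{Equivalent channel model}

For a random power $Q\ge1$, the mutual information between $Q$ and the detector output is
\[
I_\gamma(Q)=h\big(\E f_\gamma(Q)\big)-\E h\big(f_\gamma(Q)\big).
\]
For a finite measure $\nu$ on $\X$, let $Q_\nu$ be one plus the sum of the points of a Poisson process with intensity $\nu$. Put
\[
I(\nu)=\sup_{\gamma>0}I_\gamma(Q_\nu).
\]

We use two elementary bounds. Convexity of the exponential gives
\begin{equation}
0\le f_\gamma(q')-f_\gamma(q)\le1-q/q'\qquad(0<q\le q').\label{eq:lip}
\end{equation}
Also, $|h(a)-h(b)|\le\hb(|a-b|)$, and $\hb$ is concave and nondecreasing. Hence, for random variables $F,F'\in[0,1]$,
\begin{equation}
\big|[h(\E F)-\E h(F)]-[h(\E F')-\E h(F')]\big|\le2\hb\big(\E|F-F'|\big).\label{eq:cont}
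\end{equation}

\begin{lemma}\label{lem:poisson}
Let $\pi$ be the restriction to $\X$ of a probability distribution on $\{0\}\cup\X$, and let $\gamma>0$.
\begin{enumerate}
\item[(i)] If $Q-1$ is a sum of $k$ independent samples from this distribution and $k\le k'\le2k$, then
$|I_\gamma(Q)-I_\gamma(Q_{k'\pi})|\le2\hb\big(k'/k-1+\sqrt{2/k}\big)$.
\item[(ii)] If it is the empirical distribution of $x^1,\ldots,x^\ell$ and $Q=1+\sum_{i\in\A}x^i$, then
$|I_\gamma(Q)-I_\gamma(Q_{k\pi})|\le2\hb(k^{-1/2}+2k/\ell)$.
\item[(iii)] For all $\nu$ and $0<s\le s'$, we have $|I(s\nu)-I(s'\nu)|\le2\hb(1-s/s')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q^{(j)}$ be one plus the sum of the first $j$ terms of a nonnegative exchangeable sequence. By symmetry, $\E[1-Q^{(j)}/Q^{(j')}]\le(j'-j)/j'$ for $j< j'$. So for an index $N$ independent of the sequence, \eqref{eq:lip} gives
\begin{equation}
\E|f_\gamma(Q^{(N)})-f_\gamma(Q^{(k)})|\le\E|N-k|/k.\label{eq:exch}
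\end{equation}
Taking $N$ Poisson with mean $k'$ and applying \eqref{eq:cont} proves (i).

For (ii), give the devices independent Poisson multiplicities $M_i$ of mean $k/\ell$. Then $Q''=1+\sum_iM_ix^i$ has the law of $Q_{k\pi}$. Let $Q'=1+\sum_{i:M_i\ge1}x^i$. Since $\E[M_i-1\mid M_i\ge1]\le k/\ell$,
\[
\E[1-Q'/Q'']\le\E[(Q''-Q')/Q']\le k/\ell .
\]
The set $\{i:M_i\ge1\}$ is uniform given its size $N\sim\mathrm{Bin}(\ell,1-e^{-k/\ell})$, and $\E|N-k|\le\sqrt k+k^2/(2\ell)$. Apply \eqref{eq:exch} to a random ordering of the devices, and then use \eqref{eq:lip} and \eqref{eq:cont}.

For (iii), obtain $Q_{s\nu}$ from $Q_{s'\nu}$ by keeping each point with probability $s/s'$. Then $\E[1-Q_{s\nu}/Q_{s'\nu}]\le1-s/s'$.
\end{proof}

\subsection{Tuned and rateless rates of the equivalent channel}

Define
\begin{equation}
C=\sup_\nu I(\nu),\qquad \Cr=\sup_\nu\int_1^\infty I(s\nu)\,\frac{ds}{s^2},\label{eq:rates}
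\end{equation}
where $\nu$ ranges over the finite measures on $\X$. For OOK, Lemma~\ref{lem:poisson}(i) shows that $C$ is the limit of the rates $C_k$ of \cite{RE}.

We need a standard inequality \cite{AS,RE,YKE}. If $X_1,\ldots,X_b$ are i.i.d.\ inputs to a permutation-invariant channel and $a\le b$, then
\begin{equation}
I(X_1,\ldots,X_a;Z\mid X_{a+1},\ldots,X_b)\ge\frac ab\,I(X_1,\ldots,X_b;Z).\label{eq:super}
\end{equation}
Indeed, the chain rule terms $I(X_j;Z\mid X_1,\ldots,X_{j-1})=I(X_b;Z,X_1,\ldots,X_{j-1})$ are nondecreasing in $j$, and the left side equals the sum of the last $a$ of them.

The first claim below is an analogue of \cite[Lemma 1]{YKE}. Its proof uses the single-crossing argument of Ohlin \cite{Ohlin}.

\begin{lemma}\label{lem:mono}
For every $\nu$, the function $s\mapsto I(s\nu)/s$ is nonincreasing. Moreover, $0<C/e\le\Cr<C$.
\end{lemma}

\begin{proof}
We first show that a higher noise floor does not help:
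\begin{equation}
I_\gamma(w+Q)\le\sup_{\gamma'}I_{\gamma'}(Q)\qquad(w>0).\label{eq:floor}
\end{equation}
Let $g(q)=f_\gamma(w+q)$, and choose $\gamma'<\gamma$ so that $f=f_{\gamma'}$ satisfies $\E f(Q)=\E g(Q)$. The difference $f(q)-g(q)$ has the sign of $q-q_0$, where $1+w/q_0=\gamma/\gamma'$. Since $g$ increases and $h$ is concave,
\[
h(f)-h(g)\le h'(g)(f-g)\le h'(g(q_0))(f-g).
\]
Taking expectations gives $\E h(f(Q))\le\E h(g(Q))$, which proves \eqref{eq:floor}.

For integers $a<b$, write $Q_{b\nu}-1$ as a sum of $b$ independent copies of $Q_\nu-1$. Conditioning on $b-a$ of them raises the noise floor, so \eqref{eq:super} and \eqref{eq:floor} give $I(b\nu)/b\le I(a\nu)/a$. As $\nu$ is arbitrary, monotonicity follows for rational ratios, and then for all ratios by Lemma~\ref{lem:poisson}(iii). Using $\nu/e$ in \eqref{eq:rates}, we get
\[
\Cr\ge\int_1^e\frac se\,I(\nu)\,\frac{ds}{s^2}=\frac{I(\nu)}e ,
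\]
and $I(\nu)>0$ whenever $\nu\neq0$.

Finally, let $\mu=\int x\,d\nu$. Then $Q_\nu$ has mean $1+\mu$ and variance at most $\rho\mu$. Comparing $Q_\nu$ with its mean in \eqref{eq:lip} and \eqref{eq:cont} yields
\begin{equation}
I(\nu)\le2\hb\big(\sqrt{\rho\mu}/(1+\mu)\big).\label{eq:decay}
\end{equation}
Hence $I(\nu)\ge C/2$ forces $\mu$ into a fixed interval $[\mu_1,\mu_2]\subset(0,\infty)$. For any $\nu$, the set of $s\ge1$ with $I(s\nu)\ge C/2$ therefore has $s^{-2}ds$-measure at most $1-\mu_1/\mu_2$. It follows that $\Cr\le C(1-\mu_1/(2\mu_2))$.
\end{proof}

\subsection{Minimum rateless identification cost}

\begin{theorem}\label{thm:main}
For every $\rho$ and $\X$, we have $c_{\mathrm r}=1/\Cr$ and $c_{\mathrm{tuned}}=1/C$. Thus $\kappa=C/\Cr\in(1,e]$. More precisely:
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and integer $M\ge3$ there are $\delta>0$ and $K_0$ with the following property. If $K$ is an integer in $[K_0,\ell/K_0]$ and a rateless scheme is $\delta$-reliable at all loads in $[K,MK]$, then
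\begin{equation}
\frac1{\ln M}\sum_{k=K+1}^{MK}\frac1k\cdot\frac{n_k}{kL_k}\ \ge\ \frac{1-1/\ln M}{\Cr}-\epsilon.\label{eq:conv}
\end{equation}
\item[(b)] For every $c>1/\Cr$ there are $K$, $\beta>0$, and one set of preambles for each $\ell$, with the following property. A BS that is not told $k$ stops by time $ckL_k$ and achieves
\[
d(\A,\hat\A)<k(k/\ell)^\beta
\]
with probability $1-o(1)$ as $\ell\to\infty$, uniformly in $K\le k\le\ell/K$. In particular, recovery is exact for $K\le k\le\ell^{\beta/(1+\beta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Converse.} Fix a small $\xi>0$ and put $L=L_K$. At most $4^k(e\ell/(\delta k))^{\delta k}$ sets of size $k$ lie within distance $\delta k$ of a given estimate. So at a $\delta$-reliable load, Fano's inequality gives
\[
I(\A;Z_1,\ldots,Z_{n_k})\ge(1-2\delta)kL_k-4k .
\]
The left side is at most $\sum_{t\le n_k}I_{\gamma_{k,t}}(Q_t)$, because the outputs are independent given $\A$. Let $\pi_t$ be the empirical distribution of $x_t^1,\ldots,x_t^\ell$, restricted to $\X$. For small $\delta$ and large $K_0$, Lemma~\ref{lem:poisson}(ii) now gives
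\begin{equation}
\sum_{t\le n_k}\frac{I(k\pi_t)+\xi}{k}\ge(1-\xi)L,\qquad K\le k\le MK.\label{eq:fano}
\end{equation}

For real $y\in[K,MK]$, let $n(y)$ be the least $n$ with $\sum_{t\le n}(I(y\pi_t)+\xi)/y\ge(1-\xi)L$. By Lemma~\ref{lem:mono}, $n(y)$ is nondecreasing. By \eqref{eq:fano}, $n(y)\le n_{\lceil y\rceil}$. For $t\le n(MK)$, let $y_t=\inf\{y:n(y)\ge t\}$, so that only loads $y\ge y_t$ need slot $t$. For any $y'\in[K,MK]$,
\begin{align*}
(1-\xi)L\ln\frac{y'}K&\le\int_K^{y'}\sum_{t\le n(y)}\big(I(y\pi_t)+\xi\big)\frac{dy}{y^2}\\
&\le\sum_{t\le n(y')}\int_{y_t}^\infty\big(I(y\pi_t)+\xi\big)\frac{dy}{y^2}
\ \le\ (\Cr+\xi)\sum_{t\le n(y')}\frac1{y_t}.
\end{align*}
The last step substitutes $y=sy_t$ and uses \eqref{eq:rates} with $\nu=y_t\pi_t$.

Integrate over $y'\in[K,MK]$ and divide by $MK$. This gives
\[
\frac{(1-\xi)L(\ln M-1)}{\Cr+\xi}\le\sum_{t\le n(MK)}\Big(\frac1{y_t}-\frac1{MK}\Big)
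=\int_K^{MK}\frac{n(y)}{y^2}\,dy\le\sum_{k=K+1}^{MK}\frac{n_k}{k(k-1)}.
\]
Since $L_k\le L$, \eqref{eq:conv} follows for small $\xi$ and large $K_0$. The weights $1/(k\ln M)$ in \eqref{eq:conv} sum to at most one. Letting $M\to\infty$ and $\epsilon\to0$ therefore proves $c_{\mathrm r}\ge1/\Cr$.

\smallskip
\emph{Preambles.} Given $c>1/\Cr$, choose $\nu$, $c_0<c$, $s_0>1$ and $\xi\in(0,1)$ such that
\begin{equation}
c_0\int_1^{s_0}I(s\nu)\,\frac{ds}{s^2}>1+3\xi.\label{eq:slack}
\end{equation}
Below, $\delta>0$ is a small constant with $c_0(1+\delta)<c$, and $K$ is chosen last.

Every preamble starts with $\lceil\sqrt{\ln\ell}\,\rceil$ pilot symbols at a fixed level $x_0\in\X$. Number the later slots $t=1,2,\ldots$. The function $N(y)=c_0y\ln(\ell/y)$ increases on $(0,\ell/e]$. For $t\le N(\ell/e)$, now let $y_t=N^{-1}(t)$, the load whose decision is due at time $t$. Draw all symbols independently, with
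\begin{equation}
\Pb(x_t^i\in\cdot\,)=\frac{\nu(\cdot)}{\max\{y_t,\nu(\X)\}}\quad\text{on }\X,\label{eq:schedule}
\end{equation}
and with the remaining probability on $0$. Slots beyond $N(\ell/e)$ are not used.

\smallskip
\emph{Load estimation.} In a pilot slot with threshold $1+yx_0$, the output is $1$ with probability $\exp(-\frac{1+yx_0}{1+kx_0})$. If $|\ln(y/k)|>\delta/10$, this differs from $1/e$ by at least a positive constant depending only on $\delta$ and $x_0$. The sign of the difference is that of $k-y$.

The BS bisects the range $\ln y\in[0,\ln\ell]$ down to length at most $\delta/10$, using $\lceil(\ln\ell)^{1/3}\rceil$ pilots for each of the $O(\ln\ln\ell)$ comparisons. By Hoeffding's inequality, with probability $1-o(1)$ uniformly in $k$, the value $\ln k$ stays within $\delta/10$ of the current interval throughout. The BS thus obtains an integer $k'\in[k,(1+\delta)k]$. Given $k$, the pilot outputs are independent of $\A$ and of the randomness in later slots. We may therefore analyze each such pair $(k,k')$ as fixed.

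\smallskip
\emph{Accumulated information.} Put $L=L_{k'}$, $n=N(k')$ and $T=\{t:N(k'/s_0)<t\le n\}$. The BS stops after slot $\lfloor n\rfloor$. Since $n\le c_0(1+\delta)kL_k$ and $kL_k\ge\ln\ell$, the total time including pilots is at most $ckL_k$ for large $\ell$.

In slot $t\in T$, the BS uses a threshold that attains $I(k'\nu/y_t)$ to within $\delta$. It then flips each output independently with probability $\delta$, obtaining $\tilde Z_t$. The flips serve only to bound likelihood ratios. For large $K$ we have $y_t\ge\nu(\X)$ on $T$. Write $x_t^B=(x_t^i)_{i\in B}$. For fixed $\A$ and random preambles, Lemma~\ref{lem:poisson}(i) and \eqref{eq:cont} give
\[
I(x_t^\A;\tilde Z_t)\ge I(k'\nu/y_t)-\delta-2\hb\big(\delta+\sqrt{2/k}\big)-2\hb(\delta).
\]
On $T$, the ratio of $k'/y_t$ to $n/t$ equals $\ln(\ell/y_t)/L$, which lies in $[1,1+(\ln s_0)/L]$. By Lemma~\ref{lem:poisson}(iii), as $K\to\infty$ and uniformly in $(k,k',\ell)$,
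\[
\frac1n\sum_{t\in T}I(k'\nu/y_t)\longrightarrow\int_{1/s_0}^1I(\nu/u)\,du=\int_1^{s_0}I(s\nu)\,\frac{ds}{s^2}.
\]
Since $n\ge c_0kL$, \eqref{eq:slack} lets us fix $\delta$ so that, for all large $K$,
\begin{equation}
\sum_{t\in T}I(x_t^\A;\tilde Z_t)\ge(1+3\xi)kL.\label{eq:info}
\end{equation}

\smallskip
\emph{Decoding.} We adapt the threshold decoder of \cite{SC,RE} so that it does not need the exact value of $k$. Let $p_t(z\mid x_t^B)$ be the law of $\tilde Z_t$ when $B$ is the active set. For $D\subseteq B$, let $\bar p_{t,D}(z\mid x_t^{B\setminus D})$ be its average over symbols for $D$ drawn from \eqref{eq:schedule}. Define
\[
\imath(D,B)=\sum_{t\in T}\ln\frac{p_t(\tilde Z_t\mid x_t^B)}{\bar p_{t,D}(\tilde Z_t\mid x_t^{B\setminus D})}.
\]
Choose $\theta\in(0,1)$ with $(1-\theta)\delta^\theta(1+3\xi)\ge1+2\xi$. Set $b=\theta\xi/8$ and $d^*=\lceil k'e^{-bL}\rceil$, and take $K$ large enough that $bL\ge2$. The receiver is summarized in Algorithm~\ref{alg}.

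\begin{algorithm}[t]
\caption{Receiver attaining the minimum rateless identification cost.}\label{alg}
\begin{algorithmic}[1]
\State Obtain $k'$ from the pilots by bisection on the threshold.
\State Record $\tilde Z_t$ for $t\in T$, using thresholds matched to the intensities $k'\nu/y_t$.
\State Say that $B\subseteq\mathcal D$ \emph{passes} if $|B|\le k'$ and $\imath(D,B)>(1+\xi)|D|L$ for all $D\subseteq B$ with $|D|\ge d^*$.
\State Output a passing set $\hat\A$ of largest size.
\end{algorithmic}
\end{algorithm}

First consider $D\subseteq\A$ with $|D|=d\ge d^*$. Each likelihood ratio $r$ in $\imath(D,\A)$ lies in $(0,1/\delta]$. On this interval,
\[
\theta+(1-\theta)r-r^{1-\theta}\ge\theta(1-\theta)\delta^\theta(r\ln r-r+1),
\]
because both sides vanish with their first derivatives at $r=1$, and their second derivatives satisfy the same inequality. Take expectations with the output drawn from $\bar p_{t,D}$ and change measure. Under the true law we obtain
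\[
\E r^{-\theta}\le1-\theta(1-\theta)\delta^\theta\, I(x_t^D;\tilde Z_t\mid x_t^{\A\setminus D}).
\]
The slots are independent, so \eqref{eq:super} and \eqref{eq:info} give $\E e^{-\theta\imath(D,\A)}\le e^{-\theta(1+2\xi)dL}$. Hence $D$ fails its test with probability at most $e^{-8bdL}$. There are at most $(ek'/d)^d\le e^{(1+bL)d}$ such sets $D$.

Next consider $B$ with $k\le|B|\le k'$, for which $D=B\setminus\A$ has size $d\ge d^*$. The symbols of $D$ are independent of the outputs and of all other symbols, so $\E e^{\imath(D,B)}=1$. Hence $B$ passes with probability at most $e^{-(1+\xi)dL}$. Since $|\A\setminus B|\le d$, the number of such sets is at most $(e\ell/d)^d(ek'/d)^d\le e^{(2+(1+2b)L)d}$.

By the union bound, the probability that $\A$ fails or that one of these sets $B$ passes is at most
\begin{equation}
2\sum_{d\ge d^*}e^{-5bLd}\le3e^{-5bLd^*}\le3(k')^{-3}\ell^{-b}.\label{eq:err}
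\end{equation}
For the last step we used $e^{bLd^*}\ge d^*e^{bL}\ge k'$ four times and $e^{bLd^*}\ge(\ell/k')^b$ once. Outside this event, $|\hat\A|\ge k$, and so for large $K$
\[
|\A\setminus\hat\A|\le|\hat\A\setminus\A|\le d^*-1<k'(k'/\ell)^b\le k(k/\ell)^{b/2}.
\]
The sum of \eqref{eq:err} over all pairs $(k,k')$ is at most $5\ell^{-b}$. Averaging over $\A$, we find one realization of the preambles and flips for which the sum of all these error probabilities is at most $5\ell^{-b}$. This proves (b) with $\beta=b/2$. A BS that knows $k$ can take $k'=k$, so $c_{\mathrm r}\le1/\Cr$.

\smallskip
\emph{Tuned preambles.} The bound \eqref{eq:fano} at the single load $k=K$ gives $c_{\mathrm{tuned}}\ge1/C$. For the reverse inequality, choose $\nu$ with $c_0I(\nu)>1+3\xi$. Replace every $y_t$ by $k$, take $k'=k$, and let $T$ contain all slots up to $n$. Then \eqref{eq:info} holds, and the decoding argument is unchanged.
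\end{proof}

\noindent\textbf{Remark 1.} The bound \eqref{eq:conv} concerns the average over a log-uniform load, so no design can confine the loss to a few unfavorable loads. It also holds for randomized preambles and thresholds drawn independently of the active set and the channel. One conditions on them and replaces $I(y\pi_t)$ by its expectation throughout the proof.

\smallskip
\noindent\textbf{Remark 2.} The proof also covers noiseless GT, where $f_\gamma(Q)$ becomes $\mathbf 1\{Q>1\}$ and the decoder, but not the design, knows $k$. Inequality \eqref{eq:lip} holds with $(q-1)/(q'-1)$ in place of $q/q'$, reading $0/0$ as $1$, and \eqref{eq:floor} is trivial. The best rate that one nested test matrix attains at all loads is therefore
\[
\max_{a>0}\ a\int_a^\infty h(e^{-\lambda})\,\frac{d\lambda}{\lambda^2}.
\]
Numerically this is about $0.805$ bits per test, attained at $a\approx0.28$, against one bit for a tuned design.

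\section{Preamble design at low and high SNR}

\subsection{OOK preambles}

Let $J=\max_{\theta>0}\theta^2/(e^\theta-1)\approx0.648$. Let $u\approx0.6838$ be the unique root in $(0,1)$ of $-\ln(1-u)=u+u^2$. For $V$ Poisson with mean $\lambda$, and with $e^{-\theta/0}=0$, put
\[
I_\infty(\lambda)=\sup_{\theta>0}\big[h(\E e^{-\theta/V})-\E h(e^{-\theta/V})\big].
\]

\begin{theorem}\label{thm:ook}
\begin{enumerate}
\item[(a)] As $\rho\to0$, uniformly over all $\X$ with $\rho\in\X\subseteq(0,\rho]$,
\[
C\sim\frac J8\rho,\qquad\Cr\sim\frac{Ju(1-u)}2\rho,\qquad\kappa\to\frac1{4u(1-u)}=1.156\ldots
\]
\item[(b)] For OOK, as $\rho\to\infty$, we have $C\to\ln2$ and
\[
\kappa\to\frac{\ln2}{\sup_{a>0}a\int_a^\infty I_\infty(\lambda)\lambda^{-2}d\lambda}>1.
\]
\end{enumerate}
\end{theorem}

Numerical integration puts the limit in (b) at about $1.24$.

\begin{proof}
(a) Let $\rho\le1$, $\mu=\int x\,d\nu$ and $W=Q_\nu/(1+\mu)-1$. Then $\E W=0$ and
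\begin{equation}
v:=\E W^2=\frac{\int x^2d\nu}{(1+\mu)^2}\le\frac{\rho\mu}{(1+\mu)^2}\le\frac\rho4,\qquad\E W^4\le3v^2+\rho^2v\le\rho^2.\label{eq:mom}
\end{equation}
The first inequality is an equality for OOK. We claim that $I(\nu)=Jv/2+o(\rho)$, uniformly in $\nu$. Write $\gamma=\theta(1+\mu)$ and $F(w)=e^{-\theta/(1+w)}$, so that $\Pb(Z=1\mid W)=F(W)$.

For the lower bound, fix the $\theta$ that attains $J$. The functions $F$ and $h\circ F$ are bounded, and smooth near $0$, and $\E|W|^3\le\rho^{3/2}$. Taylor expansion gives
\[
I_\gamma(Q_\nu)=\frac{F'(0)^2\,v}{2F(0)(1-F(0))}+O(\rho^{3/2})=\frac{Jv}2+O(\rho^{3/2}).
\]

For the upper bound, let $\theta$ be arbitrary and $\tau=\rho^{1/8}$. The binary divergence satisfies
\[
D(F(w)\|F(0))=\int_0^w\!\!\int_a^w\frac{F'(a)F'(b)}{F(a)(1-F(a))}\,db\,da .
\]
With $\theta_a=\theta/(1+a)$ and $\psi(x)=x/(1-e^{-x})$, the integrand equals $\psi(\theta_a)\theta_be^{-\theta_b}/((1+a)(1+b))$. Since $\psi(x)$ increases and $\psi(x)/x$ decreases, $\psi(\theta_a)\le\psi(\theta_b)\max\{1,\theta_a/\theta_b\}$. Also $\psi(x)xe^{-x}\le J$. Hence
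\[
D(F(w)\|F(0))\le\frac{1+\tau}{(1-\tau)^3}\cdot\frac{Jw^2}2\qquad(|w|\le\tau).
\]
By \eqref{eq:mom}, $\Pb(|W|>\tau)\le\rho^{3/2}$. Conditioning on whether this event occurs gives
\[
I_\gamma(Q_\nu)\le\hb(\rho^{3/2})+\rho^{3/2}\ln2+\E\big[D(F(W)\|F(0));|W|\le\tau\big]\le\frac{Jv}2+o(\rho),
\]
which proves the claim.

The claim and \eqref{eq:mom} give $C\sim J\rho/8$. They also show that $2\Cr/(J\rho)$ tends to
\[
\max_{\mu>0}\int_1^\infty\frac{s\mu}{(1+s\mu)^2}\frac{ds}{s^2}=\max_{\mu>0}\ \mu\Big[\ln\Big(1+\frac1\mu\Big)-\frac1{1+\mu}\Big].
\]
The only stationary point has $1/(1+\mu)=u$, and the value there is $u(1-u)$.

(b) Let $\nu$ put mass $\lambda$ at $\rho$, so that $Q_\nu=1+\rho V$. Letting $\theta\to0$ shows that $I_\infty(\lambda)\ge h(e^{-\lambda})$. Write $\gamma=\theta\rho$.

If $\theta\ge\rho^{-1/2}$, then $|f_\gamma(1+\rho V)-e^{-\theta/V}|\le\max\{1/\rho,e^{-\sqrt\rho}\}$ by \eqref{eq:lip}. If $\theta\le\rho^{-1/2}$, both $f_\gamma(1+\rho V)$ and $e^{-\theta/V}$ are within $\rho^{-1/2}$ of $1$ for all $V\ge1$. Both mutual informations are then at most $h(e^{-\lambda})+o(1)$, and both equal $h(e^{-\lambda})+o(1)$ at $\theta=\rho^{-1/2}$. By \eqref{eq:cont}, $I(\nu)\to I_\infty(\lambda)$ uniformly in $\lambda$. Since $I_\infty(\ln2)=\ln2$, the two limits follow.

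Finally, $I_\infty(\lambda)\le\hb(\lambda)$, and \eqref{eq:decay} gives $I_\infty(\lambda)\le2\hb(\lambda^{-1/2})$. So $I_\infty$ vanishes at $0$ and at $\infty$, and the last argument in the proof of Lemma~\ref{lem:mono} shows that the limit of $\kappa$ exceeds one.
\end{proof}

\subsection{Multi-level preambles}

At high SNR, tuned OOK already delivers the full bit that the detector can output. In rateless operation, however, power levels have a second use. If they are widely spaced, a threshold between two of them tests only the devices that transmit above it. The BS can then choose the size of the pool after it has learned the load. The mechanism combines power capture \cite{Metzner} with nested subsampling of the kind used in probabilistic counting \cite{FM}. Fading limits how closely the levels can be spaced, and the next theorem gives the exact effect of this limit.

\begin{theorem}\label{thm:multi}
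For $\X=(0,\rho]$, as $\rho\to\infty$,
\[
\kappa=1+\Big(\frac{9\ln2}8+o(1)\Big)\Big(\frac{\ln\ln\rho}{\ln\rho}\Big)^2 .
\]
\end{theorem}

The converse has to cover every power distribution, including those in which many weak signals add up to cross the threshold. The following lemma shows that a nearly noiseless detector must behave like a test for one strong signal, and that little mass can lie just above its threshold.

\begin{lemma}\label{lem:gap}
Let $Z$ be the detector output for power $Q=Q_\nu$ and threshold $\gamma$. Put $H=\E h(f_\gamma(Q))$ and $N=\nu((\gamma,\infty))$. If $\Pb(Z=0)\ge1/4$, then $\gamma\ge1/8$ and
\[
|\Pb(Z=0)-e^{-N}|\le400H,\qquad e^{-N}\int_{x>\gamma}\frac\gamma x\,d\nu\le400H .
\]
\end{lemma}

\begin{proof}
Write $f=f_\gamma$. We use $h(f)\ge f(1-f)$ and $\gamma/(\gamma+q)\le1-f(q)\le\gamma/q$. The last bound gives $1/4\le\Pb(Q\le8\gamma)+1/8$. Hence $\Pb(Q\le8\gamma)\ge1/8$, and $\gamma\ge1/8$ because $Q\geq 1$.

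Let $Z'$ indicate that some point exceeds $\gamma$, so that $\Pb(Z'=0)=e^{-N}$. Let $Q^-$ be one plus the sum of the points that are at most $\gamma$. It is independent of the larger points, and $\Pb(Q^-\le8\gamma)\ge1/8$.

If $Q>\gamma$, then $f(Q)\ge1/e$, and so $1-f(Q)\le e\,h(f(Q))$. Thus $\Pb(Z=0,Z'=1)\le eH$.

For the opposite error, let the points of $Q^-$ arrive at independent uniform times in $[0,1]$, and follow the running total, which starts at $1$. When it first exceeds $\gamma$, possibly at time $0$, it is at most $\max\{1,2\gamma\}\le8\gamma$. By the strong Markov property, the remaining increment is at most $8\gamma$ with conditional probability at least $1/8$. Therefore
\[
\Pb(Q^->16\gamma)\le\Pb(Q^->\gamma)\le8\,\Pb(\gamma<Q^-\le16\gamma)\le8e\,\E[f(Q^-);Q^-\le16\gamma].
\]
For $q\le16\gamma$ we have $f(q)\le17h(f(q))$. Hence $\E f(Q^-)\le17(1+8e)\,\E h(f(Q^-))$. Multiplying by $\Pb(Z'=0)$ gives $\Pb(Z=1,Z'=0)\le17(1+8e)H$. In total, $\Pb(Z\ne Z')\le400H$, which proves the first inequality.

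If exactly one point $x$ exceeds $\gamma$ and $Q^-\le8\gamma$, then $\gamma<Q\le9x$, so $h(f(Q))\ge\gamma/(10ex)$. Therefore $H\ge\frac{1}{80e}e^{-N}\int_{x>\gamma}(\gamma/x)\,d\nu$, which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Put $\Lambda=\ln\rho$. OOK with mass $\ln2$ and threshold $\sqrt\rho$ shows that $\ln2-C=O(\Lambda/\sqrt\rho)$, which is negligible here. It therefore suffices to prove
\begin{equation}
\ln2-\Cr=\Big(\frac98\ln^22+o(1)\Big)\Big(\frac{\ln\Lambda}\Lambda\Big)^2.\label{eq:goal}
\end{equation}
Substitute $s=z^{-3}$, as in the cube-root rule of high-resolution quantization \cite{PD}. Then
\begin{equation}
\ln2-\int_1^\infty I(s\nu)\frac{ds}{s^2}=\int_0^13z^2\Delta(z)\,dz,\qquad\Delta(z)=\ln2-I(z^{-3}\nu).\label{eq:loss}
\end{equation}

\emph{Achievability.} Let $m=\lfloor\Lambda/(\ln\Lambda+4\ln\ln\Lambda)\rfloor$ and $R=\rho^{1/m}$, so that $R\ge m\ln^4m$. Use the $m$ levels $x_j=\rho R^{1-j}$, with masses defined by
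\[
\nu(\{x_1,\ldots,x_j\})=(j/m)^3\ln2,\qquad j=1,\ldots,m.
\]
For $z\in[1/m,1]$, let $j$ be the integer nearest to $mz$, and put $r=j/(mz)\in[1/2,3/2]$. Under the intensity $z^{-3}\nu$, the number of points at $x_i$ has mean at most $24i^2/j^3$. Take the threshold $\gamma=Gx_j/R$ with $G=4\ln^2m$. Let $Z'$ indicate a point at one of $x_1,\ldots,x_j$. Then $\Pb(Z'=0)=2^{-r^3}$, and
\[
\Pb(Z=0,Z'=1)\le\sum_{i\le j}\frac{24i^2}{j^3}\cdot\frac\gamma{x_i}\le\frac{48G}{jR}.
\]
Given $Z'=0$, the variable $Y=QR/x_j$ satisfies
\[
\ln\E[e^Y\mid Z'=0]\le1+\sum_{i>j}\frac{24i^2}{j^3}\cdot2R^{j+1-i}=O(1),
\]
uniformly in $j$. Since $G/Y+Y\ge2\sqrt G$, we get $\Pb(Z=1\mid Z'=0)=\E[e^{-G/Y}\mid Z'=0]=O(m^{-4})$.

So $\varepsilon(z)=\Pb(Z\ne Z')$ satisfies $\int_{1/m}^13z^2\varepsilon(z)\,dz=O((m\ln m)^{-2})$. By Jensen's inequality, $\int_{1/m}^13z^2\hb(\varepsilon(z))\,dz=o(m^{-2})$. Data processing and Fano's inequality give
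\[
\Delta(z)\le\ln2-h(2^{-r^3})+\hb(\varepsilon(z))=\frac{9\ln^22}2(r-1)^2+O(|r-1|^3)+\hb(\varepsilon(z)).
\]
As $|r-1|\le1/(2mz)$, the cubic term contributes $O(m^{-3}\ln m)$ to \eqref{eq:loss}. The range $z<1/m$ contributes $O(m^{-3})$. Hence \eqref{eq:loss} is at most
\[
\frac{27\ln^22}2\int_{1/m}^1\Big(\frac jm-z\Big)^2dz+o(m^{-2})=\frac{9\ln^22}{8m^2}+o(m^{-2}).
\]
Since $m\sim\Lambda/\ln\Lambda$, this is the upper bound in \eqref{eq:goal}.

\smallskip
\emph{Converse.} Fix $\eta\in(0,1/4)$ and put $\delta=\Lambda^{-2+\eta}$. Let $\nu$ be arbitrary. All error terms below are uniform in $\nu$ and in $z\in[\eta,1]$. Define
\[
\zeta(\gamma)=\big(\nu((\gamma,\infty))/\ln2\big)^{1/3},
\]
and call $\gamma\in[1/8,\rho]$ \emph{clean} if $\int_{x>\gamma}(\gamma/x)\,d\nu\le2000\delta$.

Cover $[1/8,\rho]$ by $m=\lceil(\Lambda+\ln8)/((1-2\eta)\ln\Lambda)\rceil$ intervals, each with endpoint ratio at most $\Lambda^{1-2\eta}$. Two clean thresholds $\gamma<\gamma'$ in the same interval satisfy
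\begin{equation}
\nu((\gamma,\gamma'])\le\Lambda^{1-2\eta}\cdot2000\delta=2000\Lambda^{-1-\eta}=o(1/m).\label{eq:close}
\end{equation}
Choose one clean threshold from each interval that contains one. Let $\Gamma$ be the set of their $\zeta$-values, so that $|\Gamma|\le m$. We claim that for all $z\in[\eta,1]$,
\begin{equation}
3z^2\Delta(z)\ge\frac{27\ln^22}2\min\Big\{\operatorname{dist}(z,\Gamma),\frac1{2m}\Big\}^2-o(m^{-2}).\label{eq:point}
\end{equation}

If $\Delta(z)\ge\delta$, the claim holds because $\delta m^2\to\infty$. Otherwise, choose $\gamma$ with
\[
\ln2-I_\gamma(Q_{z^{-3}\nu})\le\min\{\delta,\Delta(z)+\Lambda^{-3}\}.
\]
The left side is the sum of the nonnegative terms $\ln2-h(\Pb(Z=0))$ and $H$. Thus $H\le\delta$, and Pinsker's inequality gives $2(\Pb(Z=0)-\frac12)^2\le\Delta(z)+\Lambda^{-3}$. Lemma~\ref{lem:gap}, applied to $z^{-3}\nu$, yields
\begin{equation}
\Big|2^{-(\zeta(\gamma)/z)^3}-\frac12\Big|\le\sqrt{\Delta(z)/2}+O(\Lambda^{-3/2}).\label{eq:half}
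\end{equation}
In particular $\zeta(\gamma)/z\to1$. So for large $\rho$ we have $1/8\le\gamma<\rho$, $\zeta(\gamma)\ge\eta/2$ and $e^{-N}\ge1/5$. Since $z^{-3}\ge1$, the last inequality of Lemma~\ref{lem:gap} shows that $\gamma$ is clean. By \eqref{eq:close} and $\zeta(\gamma)\ge\eta/2$, the value $\zeta(\gamma)$ is within $o(1/m)$ of $\Gamma$. Linearizing \eqref{eq:half} at $\zeta(\gamma)=z$ now gives
\[
\operatorname{dist}(z,\Gamma)\le(1+o(1))\frac{z\sqrt{2\Delta(z)}}{3\ln2}+o(1/m),
\]
which implies \eqref{eq:point}.

Finally, since $|\Gamma|\le m$,
\[
\int_\eta^1\min\Big\{\operatorname{dist}(z,\Gamma),\frac1{2m}\Big\}^2dz
\ge\frac{1-\eta}{4m^2}-m\int_{-1/(2m)}^{1/(2m)}\Big(\frac1{4m^2}-w^2\Big)dw=\frac{1-3\eta}{12m^2}.
\]
Combining this with \eqref{eq:loss} and \eqref{eq:point},
\[
\ln2-\Cr\ge\Big(\frac98(1-3\eta)(1-2\eta)^2\ln^22-o(1)\Big)\Big(\frac{\ln\Lambda}\Lambda\Big)^2 .
\]
Letting $\eta\to0$ completes the proof of \eqref{eq:goal}.
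\end{proof}

\section{Conclusion}

We have determined the cost of non-coherent device identification when one set of preambles must serve all loads. The rate of a tuned design is replaced by an average of rates over overload factors $s\ge1$ with weight $s^{-2}$, and preambles that thin out over time attain it. With OOK, the resulting delay is about $16\%$ longer at low SNR and about $24\%$ longer at high SNR. With multi-level preambles, the threshold can take over the role of the `On' probability, and the high-SNR excess falls to $(\frac{9\ln2}8+o(1))(\ln\ln\rho/\ln\rho)^2$.

Several questions lie outside these results. The decoder searches exhaustively. For $k=\Theta(\ell^\alpha)$, it guarantees exact recovery only when $\alpha$ is small, with a range that depends on the slack $c-1/\Cr$. The converse allows thresholds to depend on the load and the slot, and it does not cover thresholds that also track what earlier outputs reveal about the identities of the active devices.

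\end{document}
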